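# SpecSkip: Optimal Gradient Budgets for Every Client from the Spectra of the Local Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many gradients each client must compute in order to minimize an average of smooth, strongly convex losses. The GradSkip method of Maranjyan et al. (2022) lets well-conditioned clients save work while keeping the accelerated communication rate. Its theory is stated for smoothness matrices, but its rates depend only on extreme eigenvalues. We determine what the whole spectrum is worth. Given the eigenvalues of the local smoothness matrices, we characterize, up to logarithmic factors, all vectors of per-client gradient counts that a deterministic method can achieve. A new method, SpecSkip, attains all of them, without similarity assumptions, higher-order smoothness or knowledge of eigenvectors. A client working alone needs about $N$ gradients, where the $N$-th eigenvalue of its matrix falls to $\mu N^2$. In a federation, the *average of the first $N$ eigenvalues* takes the place of the $N$-th. In particular, regularized logistic regression with bounded features can be solved in $\tilde O(\mu^{-1/3})$ rounds and gradients per client, compared with the accelerated rate $\tilde O(\mu^{-1/2})$. Under the corresponding trace bound, neither randomization nor additional local steps can improve this number of rounds.

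## 1 Introduction

In federated learning, $n$ clients and a server cooperate to solve

$$\min_{x\in\mathbb R^d}\Big\{f(x):=\frac1n\sum_{i=1}^n f_i(x)\Big\}.$$

An *oracle call* by client $i$ returns $f_i(x)$ and $\nabla f_i(x)$. The goal is a point $\hat x$ with $f(\hat x)-f_\star\le\epsilon\,(f(x_0)-f_\star)$, where $f_\star=\min f$. We write $D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$ and make one assumption throughout.

**Assumption 1.1.** There are $\mu>0$ and symmetric matrices $\mathbf L_i$ such that, for all $i$, $x$ and $y$,

$$\tfrac\mu2\|x-y\|^2\le D_{f_i}(x,y)\le\tfrac12\|x-y\|_{\mathbf L_i}^2 .$$

Let $\lambda_j$ denote the $j$-th largest eigenvalue, with $\lambda_j=0$ for $j>d$. Put $\kappa_i=\lambda_1(\mathbf L_i)/\mu$ and $\kappa_{\max}=\max_i\kappa_i$. Let $L\le\mu\kappa_{\max}$ be a smoothness constant of $f$, and put $\kappa=L/\mu$. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\log\kappa_{\max}$ and $\log(1/\epsilon)$, and no dependence on $n$ or $d$.

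### 1.1 Communication Costs

Accelerated gradient descent (AGD; Nesterov, 2004) uses $\tilde O(\sqrt\kappa)$ rounds. Local training reaches $\tilde O(\sqrt{\kappa_{\max}})$ rounds with ProxSkip (Mishchenko et al., 2022), and Sadiev et al. (2022) reduced the local work needed for this. Without similarity between clients, the square root is optimal as a function of the condition number (Arjevani and Shamir, 2015). However, the hard instances have at least of order $\sqrt\kappa$ directions of nearly maximal curvature. A loss whose spectrum decays has far fewer.

### 1.2 Heterogeneous Local Computation

Maranjyan et al. (2022) asked whether clients with easier data can do less work. In GradSkip, client $i$ computes $\tilde O(\sqrt{\kappa_{\max}}\min\{\kappa_i,\sqrt{\kappa_{\max}}\})$ gradients, and the communication rate of ProxSkip is preserved.

Gradient sliding separates the costs of two terms of an objective (Ivanova et al., 2020; Lan and Ouyang, 2022). Kovalev and Borodich (2024) treat $n$ terms with an overhead of $6^n$, and Zhang and Jaillet (2025) allow arbitrary update rates in a primal-dual method. Random sampling gives $O((n+\sqrt{n\kappa_{\max}})\log(1/\epsilon))$ calls in total (Allen-Zhu, 2017). All of these bounds describe each term by a scalar constant.

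### 1.3 Smoothness Matrices vs Smoothness Constants

Smoothness matrices have guided the design of compressors and stepsizes (Safaryan et al., 2021), including in the GradSkip+ method of Maranjyan et al. (2022). The resulting iteration counts still grow with the top eigenvalue.

For one *quadratic* function, conjugate gradients removes outlying eigenvalues at the cost of one step each (Axelsson and Lindskog, 1986). Liu et al. (2023) obtain $\tilde O(\mu^{-1/3})$ calls for linear regression with bounded trace, and treat more general losses under a Lipschitz Hessian assumption.

Cutting planes can handle a few difficult directions of a general convex function. Nesting them with AGD multiplies the two complexities and requires the directions to be known (Gladin et al., 2021). Bubeck and Lee (2016) combine the two ideas differently. Dong et al. (2022) bound the total number of calls when each term depends on a known small set of coordinates. To our knowledge, the optimal dependence on the spectrum under Assumption 1.1 alone was unknown even for $n=1$.

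## 2 Summary of Contributions

A *profile* of client $i$ is a sequence $\nu_{i,1}\ge\nu_{i,2}\ge\dots\ge0$ such that

$$\lambda_j(\mathbf L_i)\le\mu\,(2+\nu_{i,j})\quad\text{for all }j.$$

It bounds the curvature in excess of $2\mu$. A profile of $f$ is defined in the same way, from any smoothness matrix of $f$. Put $\tau_i=\sum_j\nu_{i,j}$ and $\bar\tau=\frac1n\sum_i\tau_i$. For a single profile $\nu$, define

$$N^{\rm solo}(\nu)=\min\{N\ge1:\nu_N<N^2\},\qquad N^{\rm fed}(\nu)=\min\Big\{N\ge1:\frac1N\sum_{j\le N}\nu_j<N^2\Big\}.$$

### 2.1 SpecSkip: Gradient Skipping Driven by the Spectrum

We give a deterministic method in which every client $i$ makes $\tilde O(N^{\rm fed}(\nu_i))$ oracle calls. In the same run, the number of rounds is $\tilde O(N^{\rm solo}(\bar\nu))$, where $\bar\nu$ is a profile of $f$. In each round a client either stays idle or returns one value and one gradient. The table omits logarithmic factors and uses the smallest valid profiles.

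| Method | Rounds | Calls by client $i$ |
|---|---|---|
| ProxSkip | $\sqrt{\kappa_{\max}}$ | $\kappa_{\max}$ |
| GradSkip | $\sqrt{\kappa_{\max}}$ | $\sqrt{\kappa_{\max}}\min\{\kappa_i,\sqrt{\kappa_{\max}}\}$ |
| AGD | $\sqrt\kappa$ | $\sqrt\kappa$ |
| SpecSkip | $N^{\rm solo}(\bar\nu)\le1+\min\{\sqrt\kappa,\bar\tau^{1/3}\}$ | $N^{\rm fed}(\nu_i)\le1+\min\{\sqrt{\kappa_i},\tau_i^{1/3}\}$ |

### 2.2 All Achievable Gradient Budgets

One family of inequalities describes which vectors of per-client call counts are achievable by deterministic methods (Theorem 4.1). It is necessary up to a factor of 48 and sufficient up to logarithmic factors.

### 2.3 Limits of Randomization and Local Training

Up to logarithmic factors, $N^{\rm fed}$ is the best guarantee that depends only on a client's own profile, even for randomized methods. The round bound is optimal in the same sense, even with many local steps and messages of unlimited length (Theorem 4.2 and Corollary 4.3).

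## 3 SpecSkip

For $I\subseteq[n]$, define the convex function

$$\phi_I(x)=\frac1n\sum_{i\in I}\Big(f_i(x)-\frac\mu2\|x\|^2\Big).$$

**Definition 3.1 (Admissible budgets).** A set $I$ is *$N$-simple* if $\phi_I$ has a smoothness matrix with fewer than $N$ eigenvalues above $\mu N^2$. Positive integers $N_1,\dots,N_n$ are *admissible* if $\{i:N_i\le N\}$ is $N$-simple for every integer $N\ge1$.

A subset of an $N$-simple set is $N'$-simple for all $N'\ge N$. Hence, if $[n]$ is $\bar N$-simple, capping admissible budgets at $\bar N$ keeps them admissible. Since $[n]$ is $\lceil\sqrt\kappa\rceil$-simple, we assume $N_i\le\lceil\sqrt\kappa\rceil$.

### 3.1 Algorithm Structure

Several ingredients come from earlier work. The phases follow the bundle-level method of Lan (2015), the nested time scales follow gradient sliding, and the Bregman terms between query points appear in Lan and Zhou (2018). The search points are centers of gravity (Levin, 1965) under a Gaussian prior (Gilad-Bachrach et al., 2004), coupled through log-partition functions as in the entropic barrier (Bubeck and Eldan, 2015). The new element is to give each time scale its own temperature, so that a rejected move pays for all the work it discards.

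**Levels.** Let $m$ be the smallest power of two with $m\ge\max\{128,\log_2\kappa\}$, and define $s$ by $2^s=256m^5$. Client $i$ is placed on level $s+\lceil\log_2N_i\rceil$. Both summands are at most $m/2$. Let $\phi_k=\phi_{I_k}$, where $I_k$ is the possibly empty set of clients on level $k$. Then

$$f=\frac\mu2\|\cdot\|^2+\sum_{k=1}^m\phi_k .$$

**Phases.** A phase starts from a point $\bar x$ and affine functions $\ell_k\le\phi_k$. It uses the quantities

$$\underline f=\min_u\Big\{\frac\mu2\|u\|^2+\sum_k\ell_k(u)\Big\},\qquad \Delta=f(\bar x)-\underline f,$$

$$\delta=\frac{\Delta}{8m},\qquad T_k=\frac{2^{-k}\Delta}{8},\qquad\sigma_k^2=\frac{mT_k}{\mu}.$$

The gap $\Delta$ bounds $f(\bar x)-f_\star$, and the phase aims to shrink it.

**Bundles.** Level $k$ keeps a set $\mathcal B_k$ of pairs $(\ell,\theta)$, where $\ell\le\phi_k$ is affine and $\theta\ge0$ is a margin. It defines two models,

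$$b_k(u)=\max_{(\ell,\theta)\in\mathcal B_k}\{\ell(u)-\theta\},\qquad \bar b_k(u)=\max_{(\ell,\theta)\in\mathcal B_k}\ell(u)\le\phi_k(u).$$

**Centers.** For $\xi\sim\mathcal N(0,\sigma_k^2\mathbf I)$, let

$$G_k(y)=-T_k\ln\mathbb E\exp\frac{\langle y,\xi\rangle-b_k(\xi)}{T_k},\qquad \Phi=\max_{y_1+\dots+y_m=0}\ \sum_kG_k(y_k).\tag{1}$$

Given a maximizer, let $\pi_k$ be the log-concave probability measure on $\{(u,t):t\ge b_k(u)\}$ with density proportional to

$$\exp\Big(-\frac{t+\frac{\mu}{2m}\|u\|^2-\langle y_k,u\rangle}{T_k}\Big).\tag{2}$$

By Lemma 3.2 below, the mean of $\pi_k$ has the form $(z,a_k)$ with the same $z$ for all $k$. We call $(z,a)=(z,a_1,\dots,a_m)$ the *current center*. The server computes it without oracle calls.

**Algorithm 1: SpecSkip**

1. Query all clients at $x_0$. Set $\bar x=x_0$, and let $\ell_k$ be the tangent of $\phi_k$ at $x_0$.
2. Repeat the following phase $\lceil16\ln(\kappa/\epsilon)\rceil$ times, stopping early if $\Delta=0$.
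   - Set $\mathcal B_k=\{(\ell_k,0)\}$ for all $k$, and run $\mathrm{Move}(1,\bar x)$.
   - If it returns a point $x^+$, set $\bar x=x^+$.
   - If it aborts, let $u^+$ minimize $\frac\mu2\|u\|^2+\sum_k\bar b_k(u)$. Choose $g_k\in\partial\bar b_k(u^+)$ with $\mu u^++\sum_kg_k=0$, and set $\ell_k=\bar b_k(u^+)+\langle g_k,\cdot-u^+\rangle$.
3. Output $\bar x$.

**Algorithm 2: $\mathrm{Move}(k,x)$**, which returns a point $x^+$, a list of centers $\mathcal Z$ and a credit $\Gamma$.

1. If $k=m+1$, take the current center $(z,a)$. Return $x^+=x+2^{-k}(z-x)$, $\mathcal Z=((z,a))$ and $\Gamma=2^{-k}\Delta$.
2. Set $(x^+,\mathcal Z,\Gamma)=\mathrm{Move}(k+1,x)$.
3. If $\Gamma<2^{-k}\Delta$, call $\mathrm{Move}(k+1,x^+)$. Replace $x^+$ by its point, append its list to $\mathcal Z$, and add its credit to $\Gamma$.
4. Query the clients of level $k$ at $x^+$, and let $\ell$ be the tangent of $\phi_k$ at $x^+$. Set $D=\phi_k(x)-\ell(x)$ and $\theta=\delta+2^kD/4$.
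5. *Accept:* if $\ell(z)-\theta\le a_k$ for all $(z,a)\in\mathcal Z$, return $(x^+,\mathcal Z,\Gamma+D)$.
6. *Reject:* otherwise add $(\ell,\theta)$ to $\mathcal B_k$. If now $\Phi>\underline f+\Delta/2$, abort the whole phase. If not, go to line 2.

A pass through lines 2–6 is an *attempt*. Only line 4 communicates, and only on nonempty levels. The value $\phi_k(x)$ is already known, because every starting point of a level-$k$ call has been queried on level $k$ before.

### 3.2 Reduced Local Computation

A rejection on level $k$ discards the moves made on all deeper levels during that attempt. The next lemma shows that it also raises $\Phi$ in proportion to the work lost.

**Lemma 3.2 (Centers; Proof in Appendix B.1).** The following hold throughout a phase.

1. The maximum in (1) is attained, and the measures $\pi_k$ have the same mean in $u$.
2. Initially $\Phi=\underline f$, and $\Phi$ never decreases.
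3. The current center satisfies $\frac\mu2\|z\|^2+\sum_ka_k\le\Phi+\Delta/8$.
4. From the start to the end of a rejected attempt on level $k$, $\Phi$ grows by at least $0.45\,T_k$.

**Lemma 3.3 (Number of attempts; Proof in Appendix B.2).** In one phase, level $k$ makes at most $10\cdot2^k$ rejections and starts at most $11k\,2^k$ attempts.

Thus the overheads of the levels add up rather than multiply.

### 3.3 Convergence Theory

**Theorem 3.4 (Proof in Appendix B.3).** Let Assumption 1.1 hold, let $N_1,\dots,N_n$ be admissible, and let $0<\epsilon\le1/2$. Then SpecSkip outputs $\bar x$ with $f(\bar x)-f_\star\le\epsilon(f(x_0)-f_\star)$. Moreover,

1. client $i$ makes $O\big(N_i\log^6(2\kappa)\log(\kappa/\epsilon)\big)$ oracle calls;
2. there are $O\big(\max_iN_i\cdot\log^6(2\kappa)\log(\kappa/\epsilon)\big)$ communication rounds.

The method uses only $\mu$, $L$ and the integers $N_i$. The smoothness matrices appear only in the analysis.

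## 4 Optimal Gradient Budgets

Fix $\mu$, $n$ and profiles $\nu_1,\dots,\nu_n$. Let $\mathcal F$ be the class of all instances, in all dimensions, that satisfy Assumption 1.1 with these profiles. In this section $\kappa_{\max}=2+\max_i\nu_{i,1}$.

A method knows $\mu$ and the profiles, and learns about the losses through oracle calls. Its query points are unrestricted. It *solves* $\mathcal F$ if it reaches accuracy $\epsilon$ on every instance, with probability at least $2/3$ if it is randomized. Bounds on its calls and rounds are worst-case and independent of $d$.

### 4.1 The Budget Region

The decisive condition on positive integers $N_1,\dots,N_n$ is

$$\sum_{i:\,N_i\le N}\ \sum_{j=1}^N\min\Big\{\frac{\nu_{i,j}}n,\;N^2\Big\}<N^3\qquad\text{for every integer }N\ge1.\tag{3}$$

**Theorem 4.1 (Proof in Appendix C.2).**

1. If $(N_i)$ satisfies (3), then $(2N_i)$ is admissible for every instance in $\mathcal F$. Hence SpecSkip solves $\mathcal F$ with $\tilde O(N_i)$ calls by each client $i$.
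2. If a deterministic method solves $\mathcal F$ to accuracy $\epsilon\le\kappa_{\max}^{-1/2}$ with at most $N_i$ calls by each client $i$, then $(48N_i)$ satisfies (3).

### 4.2 Randomized Methods and Local Training

In the next theorem, a round consists of any number of local oracle calls by each client, followed by an unrestricted exchange of information.

**Theorem 4.2 (Proof in Appendix C.3).** Let all clients have the same profile $\nu$, let $\epsilon\le\kappa_{\max}^{-1/2}$, and let $M\ge1$ be an integer. Consider a randomized method that solves $\mathcal F$ with a bounded number of calls.

1. If $\nu_{\lceil2M/n\rceil}\ge32nM^2$, it needs more than $nM/16$ calls in total.
2. If $n\ge2$ and $\nu_M\ge96M^2$, it needs at least $M$ rounds. This holds even on instances where $\nu$ is also a profile of $f$.

### 4.3 Special Cases

**Corollary 4.3 (Proof in Appendix C.4).** Let $\epsilon\le\kappa_{\max}^{-1/2}$.

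1. *One machine.* For $n=1$, the deterministic and randomized oracle complexities are $\tilde\Theta(N^{\rm solo}(\nu))$.
2. *A federation.* Given also a profile $\bar\nu$ of $f$, SpecSkip uses $\tilde O(N^{\rm solo}(\bar\nu))$ rounds and $\tilde O(N^{\rm fed}(\nu_i))$ calls by each client $i$. Conversely, for every common profile $\nu$ and every $n\ge2$, randomized methods need $\Omega(N^{\rm solo}(\nu))$ rounds, even when $\bar\nu=\nu$. For a suitable $n$, they also need $\Omega\big(N^{\rm fed}(\nu)/\sqrt{\log(2N^{\rm fed}(\nu))}\big)$ calls per client on average.
3. *Trace bounds.* If only the $\tau_i$ are known, SpecSkip uses $\tilde O(1+\bar\tau^{1/3})$ rounds and $\tilde O(1+\tau_i^{1/3})$ calls by client $i$. Suppose all $\tau_i=\tau\ge1$, and take $\kappa_{\max}=2+\tau$. Then the optimal number of rounds for $n\ge2$ is $\tilde\Theta(\tau^{1/3})$, and so is the optimal common deterministic budget. The optimal randomized number of calls per client is
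$$\tilde\Theta\big(1+\min\{\tau^{1/3},\sqrt{\tau/n}\}\big).$$

Three examples illustrate the result.

- **Logistic regression.** With regularizer $\frac\mu2\|x\|^2$, one may take $\mathbf L_i=\mu\mathbf I+\frac14\mathbf C_i$, where $\mathbf C_i$ is the second-moment matrix of the features. Features of norm at most one give $\tau_i\le1/(4\mu)$. For $\mu\le1$, SpecSkip therefore uses $\tilde O(\mu^{-1/3})$ rounds, for any dimension, sample size and heterogeneity.
- **Power laws.** For $\nu_j=\nu_1j^{-a}$ with fixed $a\ge0$ and large $\nu_1$, we have $N^{\rm solo}=\Theta(\nu_1^{1/(2+a)})$ and $N^{\rm fed}=\tilde\Theta(\nu_1^{1/(2+\min\{a,1\})})$.
- **One stiff direction.** If $\nu_2=0$, then $N^{\rm solo}\le2$, while $N^{\rm fed}>\nu_1^{1/3}$. Joining a federation can raise a client's cost from polylogarithmic to polynomial in its condition number. The client cannot tell when its stiff direction will matter, so it must keep checking.

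## A Limitations and Future Work

- The results concern oracle calls and communication. The server computes exact means of log-concave measures, and we do not analyze approximate computation. The constants and logarithmic factors are far too large for practical use.
- The lower bounds concern black-box losses in high dimension. They do not cover methods that are given the eigenvectors of $\mathbf L_i$ or that exploit the explicit form of a loss.
- The full budget region is determined for deterministic methods. Randomization can enlarge it, as Corollary 4.3(3) shows. The randomized region for a fixed $n$ and arbitrary profiles remains open.

## B Proofs for Section 3 (SpecSkip)

We use Grünbaum's inequality for log-concave densities (Lovász and Vempala, 2007): *every halfspace containing the mean has probability at least $1/e$.*

We also use the Gaussian change of variables $\xi\mapsto u+\xi$. For every $u$ and $y$ it gives

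$$e^{-G_k(y)/T_k}=\mathbb E\exp\Big(-\frac{b_k(u+\xi)+\frac\mu{2m}\|u\|^2-\langle y,u\rangle+\langle\frac\mu mu-y,\xi\rangle}{T_k}\Big).\tag{4}$$

### B.1 Proof of Lemma 3.2

**Part 1.** The model $b_k$ is Lipschitz, so $G_k$ is finite and smooth. Jensen's inequality in (4), with $u=y/\|y\|$, gives $G_k(y)\le C-\|y\|$ for a constant $C$. Hence the maximum is attained. At a maximizer the gradients $\nabla G_k(y_k)$ coincide, and $-\nabla G_k(y_k)$ is the mean of $u$ under $\pi_k$.

**Part 2.** If $b_k=c_k+\langle g_k,\cdot\rangle$, then $G_k(y)=c_k-\frac m{2\mu}\|y-g_k\|^2$. So initially

$$\Phi=\sum_kc_k-\frac1{2\mu}\Big\|\sum_kg_k\Big\|^2=\underline f.$$

Adding a pair to $\mathcal B_k$ can only increase $b_k$, and therefore $G_k$ and $\Phi$.

**Part 3.** Let $\rho$ be the $u$-marginal of $\pi_k$. Given $u$, the variable $t-b_k(u)$ is exponential with mean $T_k$, so $a_k=\mathbb E_\rho b_k+T_k$. The density of $\rho$ with respect to $\mathcal N(0,\sigma_k^2\mathbf I)$ is $\exp\big((G_k(y_k)+\langle y_k,u\rangle-b_k(u))/T_k\big)$. Therefore

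$$\begin{aligned}G_k(y_k)+\langle y_k,z\rangle-\mathbb E_\rho b_k&=T_k\,\mathrm{KL}\big(\rho\,\|\,\mathcal N(0,\sigma_k^2\mathbf I)\big)\\&=T_k\,\mathrm{KL}\big(\rho\,\|\,\mathcal N(z,\sigma_k^2\mathbf I)\big)+\frac\mu{2m}\|z\|^2\ \ge\ \frac\mu{2m}\|z\|^2 .\end{aligned}$$

Sum over $k$, using $\sum_ky_k=0$ and $\sum_kT_k\le\Delta/8$.

**Part 4.** On rejection, some $(z,a)\in\mathcal Z$ has $\ell(z)-\theta>a_k$. This was the current center at some moment of the attempt. Let $(y_l)_l$, $\pi_k$ and $\Phi'$ be the maximizer, measure and potential at that moment. The bundle $\mathcal B_k$ did not change between then and the rejection.

Adding $(\ell,\theta)$ removes the halfspace $\{t<\ell(u)-\theta\}$ from the support of $\pi_k$, and this halfspace contains the mean. The integral of (2) over the support is a fixed multiple of $e^{-G_k(y_k)/T_k}$. By Grünbaum's inequality, $G_k(y_k)$ grows by at least $T_k\ln\frac e{e-1}>0.45\,T_k$. No other $G_l(y_l)$ has decreased. So the new potential is at least $\Phi'+0.45\,T_k$, and $\Phi'$ is at least the potential at the start of the attempt. ∎

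### B.2 Proof of Lemma 3.3

Attempts on level $k$ occupy disjoint time intervals, and $\underline f\le\Phi\le\underline f+\Delta/2$ until the phase aborts. By Lemma 3.2(4), the number of rejections is at most

$$1+\frac{\Delta/2}{0.45\,T_k}\le10\cdot2^k.$$

Let $Q_k$ count the attempts started on level $k$. Each call has at most one attempt that is not rejected, and each attempt makes at most two calls to the next level. Hence $Q_1\le21$ and $Q_k\le2Q_{k-1}+10\cdot2^k$. Induction gives $Q_k\le11k\,2^k$. These bounds hold at every moment, so the phase terminates. ∎

### B.3 Proof of Theorem 3.4

We need one lemma for each way a phase can end.

**Lemma B.1 (Proof in Appendix B.4.1).** If $\mathrm{Move}(1,\bar x)$ returns $x^+$, then $f(x^+)\le f(\bar x)-\Delta/16$.

**Lemma B.2 (Proof in Appendix B.4.2).** If the budgets are admissible, then at every moment of a phase

$$\Phi\le\min_u\Big\{\frac\mu2\|u\|^2+\sum_k\bar b_k(u)\Big\}+\frac\Delta4.$$

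*Proof of Theorem 3.4.* Suppose a phase aborts. The new affine functions satisfy $\ell_k\le\bar b_k\le\phi_k$. By the choice of the $g_k$, the new lower bound equals the minimum in Lemma B.2, which exceeds $\underline f+\Delta/4$. Together with Lemma B.1, this shows that every phase multiplies $\Delta$ by at most $15/16$.

The initial gap is $\|\nabla f(x_0)\|^2/(2\mu)\le\kappa(f(x_0)-f_\star)$. The stated accuracy follows.

Client $i$ is on a level $k$ with $2^k\le512m^5N_i$. By Lemma 3.3 it makes $O(m^6N_i)$ calls per phase. Summing the geometric bounds over the nonempty levels gives $O(m^6\max_iN_i)$ rounds per phase. Finally, $m=O(\log(2\kappa))$. ∎

### B.4 Proof of Auxiliary Lemmas

Put $\alpha=2^{-m-1}$. The *retained* calls of a completed call are the call itself and, recursively, the retained calls of the subcalls in its accepted attempt. Induction from level $m+1$ gives three facts about a completed call $\mathrm{Move}(k,x)$.

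- **(F1)** Its list $(z^1,a^1),\dots,(z^p,a^p)$ satisfies $p\alpha\le2^{-k}$. Its output is $x^p$, where $x^0=x$ and $x^t=(1-\alpha)x^{t-1}+\alpha z^t$.
- **(F2)** For each $l\ge k$, this path is the concatenation of the paths of at most $2^{l-k}$ retained calls on level $l$.
- **(F3)** Its credit is $\Gamma=p\alpha\Delta+\sum D\ge2^{-k}\Delta$, where the sum runs over the accepted values of $D$ in all retained calls on levels $k,\dots,m$. Each such $D$ is the Bregman divergence of that level's function between the start and the end of the call.

By (F1), the output is

$$x^+=(1-\beta)x+\sum_t\omega_tz^t,\qquad\omega_t=\alpha(1-\alpha)^{p-t},\qquad\beta=\sum_t\omega_t\le2^{-k}\le\tfrac12.$$

#### B.4.1 Proof of Lemma B.1

Consider an accepted attempt on level $k$. The function $\ell$ is affine, $\ell(x^+)=\phi_k(x^+)$ and $\ell(x)=\phi_k(x)-D$. The acceptance test gives

$$\begin{aligned}\phi_k(x^+)&\le(1-\beta)(\phi_k(x)-D)+\sum_t\omega_t(a_k^t+\delta)+\frac{\beta2^kD}4\\&\le(1-\beta)\phi_k(x)+\sum_t\omega_t(a^t_k+\delta)-\frac D4 .\end{aligned}$$

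Now let $p$, $\omega_t$ and $\beta$ refer to the call $\mathrm{Move}(1,\bar x)$. On each level, chain the inequality above along the retained calls in (F2). Every discount factor is at least $(1-\alpha)^p\ge1/2$. Summing over the levels and using convexity of $\frac\mu2\|\cdot\|^2$, we obtain

$$f(x^+)\le(1-\beta)f(\bar x)+\sum_t\omega_t\Big(\frac\mu2\|z^t\|^2+\sum_ka_k^t+m\delta\Big)-\frac18\sum D .$$

Every center was used while $\Phi\le\underline f+\Delta/2$. By Lemma 3.2(3), each bracket is at most $\underline f+\frac34\Delta=f(\bar x)-\Delta/4$. Since $\beta\ge p\alpha/2$, fact (F3) yields

$$f(x^+)\le f(\bar x)-\frac18\Big(p\alpha\Delta+\sum D\Big)\le f(\bar x)-\frac\Delta{16}.\qquad∎$$

#### B.4.2 Proof of Lemma B.2

Fix a level $k$, and let $g_0$ be the slope of its initial function $\ell_k$. Define the symmetric set

$$\mathcal K_k=\{\xi:|\langle\nabla\ell-g_0,\xi\rangle|\le\theta\ \text{ for all }(\ell,\theta)\in\mathcal B_k\}.$$

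We first prove that, for $\xi\sim\mathcal N(0,\sigma_k^2\mathbf I)$,

$$T_k\ln\frac1{\mathbb P(\xi\in\mathcal K_k)}\le\frac\Delta{4m}.\tag{5}$$

The initial pair imposes no constraint. On an empty level all slopes vanish, so (5) is trivial. Assume that the level is nonempty. Then $k\ge s$, and $I_k$ is $N$-simple with $N=2^{k-s}$.

**STEP 1 (Gradient differences).** Take the smoothness matrix of $\phi_k$ from Definition 3.1. Let $U$ be the span of its eigenvectors with eigenvalue above $\mu N^2$, so that $\dim U<N$. Let $(P,\lambda)$ be either $(P_{U^\perp},\mu N^2)$ or $(\mathbf I,L)$, where $P_{U^\perp}$ is the orthogonal projector. In both cases

$$\|P(\nabla\phi_k(x)-\nabla\phi_k(y))\|^2\le2\lambda D_{\phi_k}(x,y).\tag{6}$$

To see this, let $e$ be the vector on the left. Smoothness along the range of $P$ gives

$$0\le D_{\phi_k}(x-e/\lambda,y)\le D_{\phi_k}(x,y)-\|e\|^2/(2\lambda).$$

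**STEP 2 (The slopes form clusters).** Let $(\ell,\theta)$ be added during a call $\mathrm{Move}(k,x)$, with divergence $D$. For $1\le h<k$, let $x'$ be the starting point of the level-$h$ call then in progress.

Take $l$ with $h\le l<k$. The level-$(l+1)$ call in progress starts either where the level-$l$ call starts, or at the output of the subcall in line 2. In the second case, line 3 shows that this subcall had credit below $2^{-l}\Delta$. By (F2), it consists of at most $2^{k-l-1}$ retained level-$k$ calls.

Sum over $l$ and use (F3). The points $x'$ and $x$ are joined by fewer than $2^{k-h}$ level-$k$ calls, whose divergences total at most $2^{1-h}\Delta$. By (6) and the Cauchy–Schwarz inequality,

$$\|P(\nabla\ell-\nabla\phi_k(x'))\|\le\sqrt{2\lambda}\Big(\sqrt D+2^{k-h}\sqrt{2^{1-k}\Delta}\Big).$$

From $\theta=\delta+2^kD/4\ge\sqrt{2^k\delta D}$, $\theta\ge\delta$ and $\Delta=8m\delta$, we get

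$$\sqrt D\le\theta\sqrt{2^{-k}/\delta},\qquad\sqrt{2^{1-k}\Delta}\le4\sqrt m\,\theta\sqrt{2^{-k}/\delta}.$$

Since $\sigma_k=m\sqrt{2^{-k}\delta/\mu}$ and $5\sqrt2<8$, it follows that

$$\sigma_k\|P(\nabla\ell-\nabla\phi_k(x'))\|\le8m^{3/2}2^{-h}\sqrt{\lambda/\mu}\;\theta.\tag{7}$$

**STEP 3 (A small subspace).** Define $h$ by $2^{k-h}=8m^3$. Then $1\le h<k$ and $2^h=32m^2N$. Let $S$ be the span of $U$ and of the vectors $\nabla\phi_k(x')-g_0$, where $x'$ ranges over the starting points of the level-$h$ calls so far. By Lemma 3.3,

$$q:=\dim S\le N+11m2^h\le\bar q:=\frac{3\cdot2^k}{2m^2},\qquad 1\le\bar q\le2^m.$$

For an added pair put $v=\nabla\ell-g_0$. Applying (7) with $(P,\lambda)=(P_{U^\perp},\mu N^2)$ gives

$$\sigma_k\|P_{S^\perp}v\|\le\frac{\theta}{4\sqrt m}.\tag{8}$$

We also need a crude bound on $\|v\|$. The function $\phi_k-\ell_k$ is nonnegative and $L$-smooth, and its value at $\bar x$ is at most $\Delta$. So $\|\nabla\phi_k(\bar x)-g_0\|^2\le2L\Delta$, which gives $\sigma_k\|\nabla\phi_k(\bar x)-g_0\|\le3m^{3/2}\sqrt\kappa\,\delta$. Combining this with (7) for level $1$ and $(P,\lambda)=(\mathbf I,L)$, we find

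$$\sigma_k\|v\|\le B\theta,\qquad B:=7m^{3/2}\sqrt\kappa.\tag{9}$$

**STEP 4 (Gaussian measure).** Let $E_1$ be the event $\|P_S\xi\|\le\sigma_k/(2B)$. Let $E_2$ be the event that $|\langle P_{S^\perp}v,\xi\rangle|\le\theta/2$ for all added pairs. These events are independent, and by (9) they together imply $\xi\in\mathcal K_k$.

By (8), the Gaussian tail bound and Lemma 3.3,

$$\mathbb P(E_2)\ge1-20\cdot2^me^{-2m}\ge\tfrac12.$$

If $q=0$, then $\mathbb P(E_1)=1$. Otherwise, restrict each of the $q$ coordinates of $P_S\xi/\sigma_k$ to a centered interval of length $1/(B\sqrt q)$. The standard normal density exceeds $1/3$ there, so $\mathbb P(E_1)\ge(3B\sqrt q)^{-q}$. Since $\kappa\le2^m$, $q\le2^m$ and $m\ge128$,

$$\ln(3B\sqrt q)\le\ln(21m^{3/2}2^m)\le m-1.$$

Hence $\ln(1/\mathbb P(\xi\in\mathcal K_k))\le\bar qm$. Finally $T_k\bar qm=3\Delta/(16m)$, which proves (5).

**STEP 5 (Comparing the models).** For $\xi\in\mathcal K_k$ and any $u$, we have $b_k(u+\xi)\le\bar b_k(u)+\langle g_0,\xi\rangle$. By symmetry, $\mathbb E[\mathbf 1_{\mathcal K_k}e^{\langle w,\xi\rangle}]\ge\mathbb P(\xi\in\mathcal K_k)$ for every $w$. Restricting the expectation in (4) to $\mathcal K_k$ and using (5), we obtain

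$$G_k(y_k)\le\bar b_k(u)+\frac\mu{2m}\|u\|^2-\langle y_k,u\rangle+\frac\Delta{4m}.$$

Sum over $k$ and minimize over $u$. ∎

## C Proofs for Section 4 (Optimal Gradient Budgets)

### C.1 Hard Instances

We distribute the links of a chain among the clients, as in Arjevani and Shamir (2015). Hiding links behind thresholds, and giving a link to clients that have not yet been queried, follow Woodworth and Srebro (2016). In our construction each link also uses up one eigenvalue of every client that holds it.

Let $x_0=0$, and let $v_1,\dots,v_M$ be orthonormal. Put $u_0=1$, $u_t=\langle v_t,x\rangle$, $\varrho(x)=\sqrt{1+\|x\|^2}$ and $\zeta=1/(32nM^3)$. Define

$$f_i(x)=\frac{3\mu}4\|x\|^2+\frac{n\mu}2\sum_{t=1}^Mw_{i,t}\,(\chi_t(x))_+^2,\qquad\chi_t=u_{t-1}-u_t-\zeta\varrho.\tag{10}$$

The $t$-th summand is *link* $t$. Weights $w_{i,t}\ge0$ are *valid* if $\sum_iw_{i,t}=4M^2$ for every $t$, and the $j$-th largest weight of client $i$ is at most $\nu_{i,j}/(8n)$.

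**Lemma C.1.** For valid weights, the instance (10) belongs to $\mathcal F$. Moreover, every $x$ with $|u_M|\le\zeta\|x\|/2$ satisfies $f(x)-f_\star>\kappa_{\max}^{-1/2}(f(0)-f_\star)$.

*Proof.* Let $e_t=v_{t-1}-v_t$, with $v_0=0$. We have $\|\nabla\varrho\|\le1$, $0\preceq\nabla^2\varrho\preceq\mathbf I/\varrho$ and $\chi_t\le2\varrho$. The function $\frac12(\chi_t)_+^2$ has a locally Lipschitz gradient. Where $\chi_t>0$, its Hessian is $\nabla\chi_t\nabla\chi_t^\top-\zeta\chi_t\nabla^2\varrho$, and elsewhere its gradient vanishes. So its curvature along every line lies, almost everywhere, between $-2\zeta\mathbf I$ and $2e_te_t^\top+2\zeta^2\mathbf I$.

Since $2\zeta n\sum_tw_{i,t}\le1/4$, Assumption 1.1 holds with

$$\mathbf L_i=2\mu\mathbf I+2n\mu\sum_tw_{i,t}e_te_t^\top.\tag{11}$$

The matrix with columns $e_t$ has norm at most $2$. Hence the $j$-th eigenvalue of $\sum_tw_{i,t}e_te_t^\top$ is at most four times the $j$-th largest weight. This gives the profile bound.

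Next, $f(0)\le2\mu M^2$ and $0\le f_\star\le f(\sum_tv_t)=\frac34\mu M$. Let $|u_M|\le\zeta\|x\|/2$. If $\|x\|^2\ge2M$, then $f(x)\ge\frac32\mu M$. Otherwise

$$\sum_t\chi_t\ge1-(M+1)\zeta\varrho\ge\sqrt3/2,$$

and the Cauchy–Schwarz inequality again gives $f(x)\ge\frac32\mu M$. So the relative error is at least $3/(8M)$. Validity implies $4M^2\le\kappa_{\max}/8$, and thus $3/(8M)>\kappa_{\max}^{-1/2}$. ∎

Now take $\mathbb R^d=(\mathbb R^{d_0})^M$, and draw each $v_t$ independently and uniformly from the unit sphere of the $t$-th factor.

A *truncated run* of a method has a counter $c$, initially $0$. At each query, an adversary may raise $c$ by one, up to $M$, and must then fix the weights of link $c$. It decides using only the run so far and its own coins. The query is answered from (10) with all links $t>c$ omitted. The remaining weights are fixed after the run.

The adversary is *consistent* if the final weights are valid, and $w_{i,c+1}=0$ whenever a query to client $i$ leaves the counter unchanged at $c<M$.

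**Lemma C.2.** Let a method make at most $Q$ calls, let $d_0\ge40(Q+1)M/\zeta^2$, and let the adversary be consistent. With probability at least $9/10$, both of the following hold.

1. The truncated run is the true run on the final instance.
2. If the counter ends below $M$, the output misses accuracy $\kappa_{\max}^{-1/2}$.

*Proof.* Until the counter reaches $t$, the truncated run does not depend on $v_t$. For a fixed $x$ we have $\mathbb E\langle v_t,x\rangle^2\le\|x\|^2/d_0$. Apply Markov's inequality and a union bound. With probability at least $9/10$, every query or output $x$ chosen while the counter is below $t$ satisfies $|\langle v_t,x\rangle|\le\zeta\|x\|/2$, for all $t$.

On this event, a query chosen at counter value $c$ has $\chi_t<0$ for all $t\ge c+2$. Link $c+1$ is either included in the answer or, by consistency, absent from the queried loss. So every answer is correct. The second claim follows from Lemma C.1. ∎

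### C.2 Proof of Theorem 4.1

**Part 1.** Fix $N$ and let $I=\{i:N_i\le N\}$. Let $\mathbf K_i$ be the positive part of $(\mathbf L_i/\mu-2\mathbf I)/n$, so that $\lambda_j(\mathbf K_i)\le\nu_{i,j}/n$. Then $\mu\mathbf I+\mu\sum_{i\in I}\mathbf K_i$ is a smoothness matrix of $\phi_I$.

Let $p_i$ count the indices $j$ with $\nu_{i,j}/n\ge N^2$. Condition (3) forces $\sum_{i\in I}p_i<N$. Write $\mathbf K_i=\mathbf K_i'+\mathbf K_i''$, where $\mathbf K_i'$ carries the top $p_i$ eigenvalues. Then

$$\lambda_j(\mathbf K_i'')\le\min\{\nu_{i,j}/n,N^2\}.$$

The sum of the $N$ largest eigenvalues is subadditive, so (3) gives $\lambda_N(\sum_{i\in I}\mathbf K_i'')<N^2$. The matrix $\sum_{i\in I}\mathbf K_i'$ has rank below $N$. Hence $\lambda_{2N}(\sum_{i\in I}\mathbf K_i)<N^2$. Since $1+N^2\le(2N)^2$, the set $I$ is $2N$-simple.

This holds for every $N$, so $(2N_i)$ is admissible. Apply Theorem 3.4 with $L=\mu\kappa_{\max}$.

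**Part 2.** Suppose that $(48N_i)$ violates (3) at $N$. Let $I=\{i:48N_i\le N\}$. This set is nonempty, so $N\ge48$. Put $M=\lfloor N/12\rfloor\ge N/24$.

Give each client $i\in I$ one *slot* of size $\min\{\nu_{i,j}/n,N^2\}$ for each $j\le N$. Let $r_i$ be the total size of its slots. Then $R:=\sum_{i\in I}r_i\ge N^3$.

The adversary keeps the set $J\subseteq I$ of clients queried since the counter was last raised. A query to $i\in I$ adds $i$ to $J$, unless this would make $\sum_{l\in J}r_l>R/2$. In that case, the adversary raises the counter, assigns the new link to clients in $I\setminus J$, and empties $J$.

We show by induction that each of the $M$ links can be assigned using slots of total size at most $2N^2$. The unused slots of the clients in $I\setminus J$ have total size at least

$$R/2-2MN^2\ge N^3/3.$$

Each client has only $N$ slots. So the largest unused slots of these clients, one per client, total at least $N^2/3\ge32M^2$. Choose a minimal subfamily of total size at least $32M^2$. Its total size is at most $32M^2+N^2\le2N^2$. Distribute the weight $4M^2$ over these slots in proportion to their sizes.

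Each weight is at most one eighth of the size of its slot, and no slot is used twice. So the weights are valid. After the run, assign the remaining links by the same rule, avoiding the final set $J$. The adversary is then consistent.

Each raise uses up queries whose values $r_i$ total more than $R/2$. Over the whole run these values total at most $\sum_{i\in I}r_iN_i\le RN/48$. So there are fewer than $N/24\le M$ raises. By Lemma C.2, some choice of the $v_t$ produces an instance in $\mathcal F$ on which the method fails. This is a contradiction. ∎

### C.3 Proof of Theorem 4.2

In both parts the weights are chosen in advance, independently of the method's coins. The adversary raises the counter exactly when a holder of link $c+1$ is queried, so it is consistent. It suffices to show that the counter ends below $M$ with probability at least $1/2$. Lemma C.2 then gives failure probability at least $2/5>1/3$ on a random instance, and hence on some fixed instance.

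**Part 1.** Give each client $j=\lceil2M/n\rceil$ slots. Place the links in $M$ distinct slots, drawn uniformly in random order, each with weight $4M^2$. These weights are valid by hypothesis.

Given the holders of the earlier links, each client holds link $t$ with probability at most $j/(nj-M)\le2/n$. Until this holder is queried, the truncated answers do not depend on it. Call link $t$ *fast* if it is found within $n/8$ queries of the counter reaching $t-1$. Each link is fast with probability at most $1/4$.

By Markov's inequality, with probability at least $1/2$ at most $M/2$ links are fast. On this event, the counter cannot reach $M$ within $nM/16$ queries.

**Part 2.** Split the clients into two groups, each of size at least $n/3$. The first group shares the odd links equally, and the second shares the even links. Every weight is at most $12M^2/n\le\nu_M/(8n)$, so the weights are valid. By (11), the matrix $\frac1n\sum_i\mathbf L_i-2\mu\mathbf I$ has rank at most $M$ and norm at most $32\mu M^2$. Thus $\nu$ is also a profile of $f$.

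Clients do not interact within a round, so we may process them in any order. In a round that starts at counter value $c$, first process the group that does not hold link $c+1$. Then process the other group, which does not hold link $c+2$. The counter rises at most once per round, so it is below $M$ after $M-1$ rounds. ∎

### C.4 Proof of Corollary 4.3

More than $n/4$ calls, and hence at least one round, are always necessary. To see this, take $x_0=0$ and $f_i=\frac\mu2\|x\|^2$, and add a fixed nonzero linear term with a random sign to one random client. With $n/4$ calls, this client is missed with probability at least $3/4$. In that case, the output is no better than $x_0$ for at least one sign. So the failure probability is at least $3/8$. This covers the cases below in which $M=0$.

**Part 1.** Condition (3) holds with $N_1=N^{\rm solo}(\nu)$, because $\nu_N<N^2$ for all $N\ge N_1$. For the lower bound, let $N=N^{\rm solo}(\nu)-1$. If $N\ge1$, then $\nu_N\ge N^2$, and Theorem 4.2(1) applies with $M=\lfloor N/6\rfloor$.

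**Part 2.** The average of the first $N$ entries of a profile is nonincreasing in $N$. So $\sum_{j\le N}\nu_{i,j}<N^3$ for all $N\ge N^{\rm fed}(\nu_i)$, and the budgets $N^{\rm fed}(\nu_i)$ satisfy (3). The set $[n]$ is $2N^{\rm solo}(\bar\nu)$-simple. Hence the budgets $2\min\{N^{\rm fed}(\nu_i),N^{\rm solo}(\bar\nu)\}$ are admissible, and Theorem 3.4 gives both upper bounds.

The lower bound on rounds is Theorem 4.2(2) with $M=\lfloor(N^{\rm solo}(\nu)-1)/10\rfloor$.

For the lower bound on calls, let $N=N^{\rm fed}(\nu)-1$. We may assume $N\ge1$. Put $H=1+\ln N$. Since $\sum_{j\le N}\nu_j\ge N^3$, some $j\le N$ has $j\nu_j\ge N^3/H$. Take

$$n=\lceil2N/j\rceil\le3N/j,\qquad M=\lfloor N/\sqrt{96H}\rfloor.$$

Then $\lceil2M/n\rceil\le j$ and $32nM^2\le\nu_j$, so Theorem 4.2(1) applies.

**Part 3.** The budgets $\lfloor\tau_i^{1/3}\rfloor+1$ satisfy (3). With $\mathbf K_i$ as in Appendix C.2, we have $\operatorname{tr}\sum_i\mathbf K_i\le\bar\tau$. So $\bar\nu_j=\bar\tau/j$ is a profile of $f$, and the bounds for SpecSkip follow as in Part 2. The randomized upper bound takes the better of SpecSkip and the method of Allen-Zhu (2017). The latter reaches expected relative accuracy $\epsilon/3$ with $O((n+\sqrt{n\kappa_{\max}})\log(3/\epsilon))$ calls.

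For the lower bounds we use three profiles with sum at most $\tau$. Entries not mentioned are zero.

- *Rounds.* Take $M=\lfloor(\tau/96)^{1/3}\rfloor$ entries equal to $96M^2$, and apply Theorem 4.2(2).
- *Deterministic calls.* Take $N=\lfloor\tau^{1/3}\rfloor$ entries equal to $N^2$. Condition (3) fails if all budgets are at most $N$. By Theorem 4.1(2), a common budget must exceed $N/48$.
- *Randomized calls.* Let $M=\lfloor\min\{(\tau/128)^{1/3},\sqrt{\tau/(64n)}\}\rfloor$, and take $\lceil2M/n\rceil$ entries equal to $32nM^2$. Their sum is at most $64M^3+32nM^2\le\tau$. Apply Theorem 4.2(1). ∎
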